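# Global Convergence of the Markov Cluster Process when Expansion Dominates Inflation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Markov Cluster (*MCL*) process alternates two operations on a stochastic matrix: taking the $p$-th matrix power, and taking the entrywise $r$-th power followed by normalization. It is proven that the process converges for *every* undirected weighted graph on $n$ nodes, provided that $r>1$, $p$ is even, and $p\ge n^{Cr(r-1)}$, where $C$ is an absolute constant. This covers ordinary squaring with $r\le 1+c/\log n$, and $r=2$ with a suitable multiple of $\log n$ squarings per inflation step. It does not cover $p=r=2$.

Under the same condition the output is described. The limit always lies close to a unique doubly idempotent matrix, and for $p=2$ the order $1/\log n$ is optimal for this conclusion. For almost every positive symmetric weight matrix the limit is a 0–1 matrix. The number of clusters is the number of relaxation times of the random walk exceeding a threshold which, up to factors polynomial in $n$, equals $p^{r/(r-1)}$. For graphs with sufficiently heavy loops, the clustering is the maximizer of an explicit spanning tree objective whenever that maximizer wins by a factor $n^{10n}$.

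*Mathematics Subject Classification:* 05C50, 15B51, 37C70, 60J10, 62H30.
*Keywords and Phrases:* Graph clustering, Markov matrix, inflation, global convergence, spanning forest.

## 1. Introduction

Van Dongen [5] introduced the *MCL* algorithm, which clusters a graph by iterating expansion and inflation on its Markov matrix and reading off the limit. He described the doubly idempotent limits and proved local convergence results near them. He also found equilibrium states in which inflation exactly undoes expansion. His report ends with a list of questions. Among them are whether every input leads to an equilibrium state, whether the limits can be related to the structure of the input, and when the clusters are connected.

Later work [6, 7] showed that the process preserves reversibility and described the structure of the iterands, leaving convergence as a conjecture. An appendix of [10] argues for convergence by contraction in Hilbert's projective metric. No global contraction is available however, since the process has several positive fixed points already for $n=2$. I know of no published convergence proof that covers all undirected graphs in a range of constant parameters with $r>1$.

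This paper gives such a proof, and addresses the three questions, in the range where expansion dominates inflation. The parameters turn out to act through one time scale,
$$T=p^{\,r/(r-1)}.$$
A small escape rate $x$ is changed by expansion into about $px$, and then by inflation into about $(px)^r$. It therefore grows if $x>1/T$ and dies if $x<1/T$. I show that every eigenvalue of the Laplacian obeys this rule, up to polynomial factors in the threshold.

The hypothesis is that $p$ is even and $p\ge n^{Cr(r-1)}$. Under it, the following hold.

- The process converges for every undirected weighted graph, and the limit determines a clustering (Theorem 2).
- For almost every positive symmetric weight matrix, the limit is a 0–1 matrix. It describes a partition with one attractor per cluster (Theorem 3).
- The number of clusters is determined by the spectrum of the input, apart from the eigenvalues in a window of multiplicative width $4n^6$ (Theorem 4).
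- If all one-step return probabilities are at least $1/n$, and one partition maximizes a spanning tree objective by a factor $n^{10n}$, then that partition is the output. Its clusters are connected (Theorem 5).

The hypothesis is a real restriction. The constant $C$ is large and is not optimized. A connected unweighted graph with loops forms one cluster in this range, so the interesting inputs have weights of different orders of magnitude. On the other hand, every iterand of an *MCL* process on an undirected graph is again an admissible input. Theorem 2 therefore allows an arbitrary finite prefix of parameters. Only the constant tail is restricted.

Section 2 fixes notation. Section 3 describes the action of inflation on the spectrum. Convergence is proven in Section 4, and the stability of the limits is studied in Section 5. Section 6 identifies the clusters and shows that the range is of the right order for $p=2$. Section 7 lists open questions.

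## 2. Basic terminology

Let $V=\{1,\dots,n\}$ with $n\ge2$. Stochastic matrices are row stochastic, which is the transpose of the convention in [5]. Row $i$ of $P$ is written $P_i$, and $P(i,S)=\sum_{j\in S}P_{ij}$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector, or the maximum absolute row sum of a matrix. The Frobenius norm is $\|\cdot\|_F$.

**Definition 1** An **undirected weighted graph** is a symmetric nonnegative matrix $A$ with positive row sums $d_i$. Its **Markov matrix** has entries $A_{ij}/d_i$. Matrices of this form are called **reversible**. Their eigenvalues are real.

**Definition 2** Let $p\ge 2$ be an integer and let $r=1+\varepsilon>1$. **Inflation** of a stochastic matrix $Q$ is defined by $(\Gamma Q)_{ij}=Q_{ij}^r/c_i$, where $c_i=\sum_jQ_{ij}^r$. The ***MCL* process** with input $P_0$ is
$$P_{t+1}=\Phi(P_t),\qquad \Phi(P)=\Gamma(P^p).$$
A stochastic matrix $M$ is **doubly idempotent** if $M^2=M=\Gamma M$.

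Doubly idempotent matrices are described in [5, Theorem 2]. The nonzero columns are divided into **attractor systems**. The row of an attractor is uniform on its own system, and every other row is uniform on a union of systems. The **cluster** of a system consists of the nodes whose rows are positive on it.

For $m$ nonnegative numbers one has
$$m^{-\varepsilon}\Big(\sum x_i\Big)^r\le\sum x_i^r\le\Big(\sum x_i\Big)^r. \tag{2.1}$$
In particular $n^{-\varepsilon}\le c_i\le1$. Put $\tau=p^{-1/\varepsilon}$, so that $\tau^r=\tau/p=1/T$.

**Definition 3** The parameters satisfy **condition (H)** if $p$ is even and $\tau\le n^{-Cr}$, that is, $p\ge n^{Cr(r-1)}$. Here $C\ge50$ is a sufficiently large absolute constant.

**Notation** Under (H), put $\Lambda=n^r\log_2(1/\tau)$. This number is at least as large as each of $2$, $n$, $r$, $n^\varepsilon$ and $1/\varepsilon$. The letter $\delta$ denotes a bound $\Lambda^c\tau$, where the absolute constant $c$ may change between occurrences and does not depend on $C$. A quantity bounded in modulus by $\delta$ is written $O(\delta)$.

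For each fixed $c$ one has $\Lambda^c\le\tau^{-0.1}$ once $C$ is large. Only finitely many values of $c$ occur. Hence $C$ can be chosen such that every $\delta$ is at most $\tau^{0.9}$, and smaller than any fixed power of $1/\Lambda$ with which it is compared. In particular
$$rn^\varepsilon\le n^{4\varepsilon}\le p^{0.08},\qquad rn^\varepsilon\delta^\varepsilon\le p^{-0.82}<0.6 . \tag{2.2}$$

The first lemma holds for all parameters. Its first assertion is due to Van Dongen [7]. The numbers $h_i$ are modelled on the escape rates used in the iteration of polynomials.

**Lemma 1** *Let $P_0$ be reversible. Then every $P_t$ is reversible, with degrees $d_t(i)$, and there are real numbers $h_i$ such that*
$$1\le d_t(i)\exp(-r^th_i)\le n\qquad\text{for all } i,t .$$
*If $h_j<h_i$, then $(P_t)_{ij}\to0$.*

**Proof** Let $c_t(i)$ be the normalizing constants in step $t$, and put $d_{t+1}(i)=d_t(i)^rc_t(i)$. Then $d_{t+1}(i)(P_{t+1})_{ij}=\big(d_t(i)(P_t^p)_{ij}\big)^r$ is symmetric in $i$ and $j$.

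The sequence $r^{-t}\log d_t(i)$ is nonincreasing, and drops by at most $\varepsilon r^{-t-1}\log n$ in step $t$. Let $h_i$ be its limit. Since $\sum_{s\ge t}\varepsilon r^{-s-1}=r^{-t}$, the bounds follow. The last assertion follows from $(P_t)_{ij}\le d_t(j)/d_t(i)$. □

I call $h_i$ the **height** of $i$. A **level** is a maximal set of nodes of equal height.

## 3. Spectral properties of the inflation operator

The following theorem needs no hypothesis on $r>1$. Signed powers of test vectors and topological min–max arguments are familiar from the theory of nonlinear graph Laplacians [1, 12]. Here they serve to compare two different weight functions.

**Theorem 1** *Let $Q$ be reversible. Let $\mu_1\le\dots\le\mu_n$ and $\mu'_1\le\dots\le\mu'_n$ be the eigenvalues of $I-Q$ and $I-\Gamma Q$, and put $\beta=(2n^2)^{-\varepsilon}$. Then*
$$\beta\mu_j^r\le\mu_j'\le n^{4\varepsilon}\mu_j^r\qquad(j=1,\dots,n).$$
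*If $Q$ has no negative eigenvalues, then all eigenvalues of $\Gamma Q$ are at least $-1+\beta$.*

**Proof** Let $Q$ be the Markov matrix of $A$. Then $\Gamma Q$ is the Markov matrix of $(A_{ij}^r)$. The Rayleigh quotient of $I-Q$ is
$$R(f)=\sum_{i<l}A_{il}(f_i-f_l)^2\Big/\sum_{i,l}A_{il}f_i^2 .$$
Let $R'$ be that of $I-\Gamma Q$.

The Borsuk–Ulam theorem has the following consequence. If $\chi:\mathbb R^n\to\mathbb R^n$ is odd and continuous, and $U$, $U'$ are subspaces of dimension $j$ and codimension $j-1$ respectively, then $\chi$ maps some nonzero vector of $U$ into $U'$.

*Lower bound.* Let $g_i=\operatorname{sgn}(f_i)|f_i|^r$. Then $|g_i\pm g_l|\ge2^{-\varepsilon}|f_i\pm f_l|^r$. The numerator of $R$ has at most $n^2/2$ terms, so (2.1) gives $R'(g)\ge\beta R(f)^r$. Choose $g\ne0$ in the span of the first $j$ eigenvectors of $I-\Gamma Q$, such that $f$ lies in the span of eigenvectors $j,\dots,n$ of $I-Q$. Then $\mu'_j\ge R'(g)\ge\beta\mu_j^r$.

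*Upper bound.* The numbers $0,f_1,\dots,f_n$ cut out at most $n$ bounded intervals of the real line. Let $g_i$ be $\operatorname{sgn}(f_i)$ times the sum of the $r$-th powers of the lengths of the intervals between $0$ and $f_i$. The map $f\mapsto g$ is odd and continuous. By (2.1),
$$|g_i-g_l|\le|f_i-f_l|^r,\qquad |g_i|\ge n^{-\varepsilon}|f_i|^r .$$
Applying (2.1) again gives $R'(g)\le n^{4\varepsilon}R(f)^r$. Choose $f\neq0$ in the span of the first $j$ eigenvectors of $I-Q$, such that $g$ lies in the span of eigenvectors $j,\dots,n$ of $I-\Gamma Q$. Then $\mu_j'\le R'(g)\le n^{4\varepsilon}\mu_j^r$.

*Negative eigenvalues.* The Rayleigh quotient $R_+$ of $I+Q$ has numerator $\frac12\sum_{i,l}A_{il}(f_i+f_l)^2$. The signed power is a bijection, and the computation for the lower bound gives $R'_+(g)\ge\beta R_+(f)^r\ge\beta$. □

Now let $P_0$ be reversible and $p$ even. Write $\mu_1(t)\le\dots\le\mu_n(t)$ for the eigenvalues of $I-P_t^p$. They lie in $[0,1]$. By Theorem 1,
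$$\text{the $j$-th largest modulus of an eigenvalue of $P_{t+1}$ is at most } 1-\beta\mu_j(t)^r. \tag{3.1}$$
Use $1-(1-u)^p\ge pu/(1+(p-1)u)$ for $u\in[0,1]$, and $1-\lambda^p\le p(1-\lambda)$ for $|\lambda|\le1$. This yields
$$\varphi(\mu_j(t))\le\mu_j(t+1)\le pn^{4\varepsilon}\mu_j(t)^r,\qquad \varphi(\mu)=\frac{p\beta\mu^r}{1+(p-1)\beta\mu^r}. \tag{3.2}$$

Call $j$ **slow** if $\mu_j(t)<4n^2\tau$ for all $t\ge0$. The slow indices are $1,\dots,k$ for some $k\ge1$. Put
$$\gamma=8n^2\tau/p,\qquad\lambda_*=1-0.9\,p^{-0.08}.$$

**Lemma 2** *Assume (H). For all large $t$, the matrix $P_t$ has $k$ eigenvalues in $[1-\gamma,1]$, and its other eigenvalues lie in $[-\lambda_*,\lambda_*]$. Moreover,*
$$1-\lambda_*\ge0.9/p,\qquad rn^\varepsilon\lambda_*^{p-1}\le1/2. \tag{3.3}$$

**Proof** The function $\varphi$ is increasing, and
$$\mu/\varphi(\mu)=(2n^2\tau/\mu)^\varepsilon+(1-1/p)\mu$$
is convex. At $\mu=4n^2\tau$ its value is at most $2^{-\varepsilon}+\delta<1$. For $\mu=0.9$, note that $(2n^2/0.9)^\varepsilon\le p^{0.08}\le1+0.08(p-1)$. The value there is thus at most $0.9+(p^{0.08}-0.9)/p<1$. Hence $\varphi(\mu)>\mu$ on $[4n^2\tau,0.9]$.

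If $j$ is not slow, it follows that $\mu_j(t)\ge0.9$ eventually. By (3.1), the corresponding modulus is then at most $1-\beta\,0.9^r\le\lambda_*$.

If $j$ is slow, the corresponding eigenvalue satisfies $|\lambda|^p>1-4n^2\tau$, so $1-|\lambda|\le-\log|\lambda|\le\gamma$. Since $\gamma<1/p\le\beta$, Theorem 1 shows that $\lambda>0$ for $t\ge1$.

The first inequality in (3.3) is immediate. For the second, $rn^\varepsilon\lambda_*^{p-1}\le p^{0.08}\exp(-0.9(p-1)p^{-0.08})$. This bound decreases in $p$, and is less than $0.46$ at $p=2$. □

## 4. Convergence of the *MCL* process

**Theorem 2** *Assume (H). For every undirected weighted graph, the MCL process converges to a fixed point $P_\infty$ of $\Phi$. There is a unique doubly idempotent matrix $M$ with*
$$\|P_\infty-M\|\le\sqrt\tau,\qquad\|P_\infty^p-M\|\le\sqrt\tau ,$$
*and $M$ has $k$ attractor systems.*

In the terminology of [5], the limit is of type $L_1$ or $L_2$. I call the clustering of $M$ the **output** of the process.

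Let $\Omega$ be the set of accumulation points of $(P_t)$. It is compact, and $\Phi(\Omega)=\Omega$. The proof shows in turn that the matrices in $\Omega$ have a common block structure, that nodes in one block are indistinguishable, and that $\Omega$ is a single point. The first lemma is a form of the standard fact that a limit set contains no proper attractor [4].

**Lemma 3** *Let $f$ be continuous near $\Omega$ and let $a$ be real. Suppose that for $P\in\Omega$, $f(P)\le a$ implies $f(\Phi P)<a$. Then either $f<a$ throughout $\Omega$, or $f>a$ throughout $\Omega$.*

**Proof** The implication holds for $P_t$ when $t$ is large. Otherwise some $P\in\Omega$ would satisfy $f(P)\le a\le f(\Phi P)$. So $f(P_t)$ eventually stays on one side of $a$. If $f\le a$ on $\Omega$, then $f<a$ on $\Phi(\Omega)=\Omega$. If $f\ge a$ on $\Omega$, the hypothesis excludes equality. □

### Block structure

The connection between eigenvalues near 1 and nearly closed sets goes back to Simon and Ando [11]. The additional ingredient below is that inflation preserves the rank of a block diagonal matrix whose blocks are nonnegative of rank one.

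**Lemma 4** *There are $k$ disjoint sets of nodes, called blocks, each contained in one level, with the following properties. Let $V^*$ be their union. For every $P\in\Omega$ and every block $K$:*

*a) The columns of $P$ outside $V^*$ vanish.*

*b) For $i,j\in K$, one has $P_{ij}\ge1/(2n)$ and $\|P_i-P_j\|_1\le\delta$.*

*c) For $i\in K$, one has $P(i,V\setminus K)\le\delta/p$. Hence $P^s(i,V\setminus K)\le\delta$ for $s\le p$.*

**Proof** *Step 1: symmetrization.* Let $P\in\Omega$. By Lemma 1, $P$ is block triangular with respect to the levels. Passing to a subsequence gives $d\in[1,n]^V$ such that $d_iP_{ij}=d_jP_{ji}$ within each level.

Define $S=S(P)$ by $S_{ij}=\sqrt{P_{ij}P_{ji}}$. This equals $\sqrt{d_i/d_j}\,P_{ij}$ within a level and vanishes between levels. So $S$ is symmetric and has the spectrum of $P$, which by continuity is as in Lemma 2. Furthermore $S(P^p)=S^p$, and therefore
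$$S(\Phi P)_{ij}=(S^p)_{ij}^{\,r}\big/\sqrt{c_ic_j}, \tag{4.1}$$
where the $c_i$ are the normalizing constants of $P^p$.

Let $\ell_i$ be the total flow in $P$ from $i$ to higher levels. For $x_i=\sqrt{d_i}f_i$,
$$\langle x,(I-S)x\rangle=\sum_{i<j,\ h_i=h_j}d_iP_{ij}(f_i-f_j)^2+\sum_id_i\ell_if_i^2 . \tag{4.2}$$

*Step 2: the blocks of $P$.* Put $\theta=n^4\gamma$. Join two nodes $i,j$ of the same level if $d_iP_{ij}\ge\theta$. Call a component a block of $P$ if $\ell_i<\theta$ for all its nodes. The flow from any node of a block to the complement of that block is at most $n\theta$, which gives c).

For a block $K$, let $v_K$ be the unit vector with entries $\sqrt{d_i/d(K)}$ on $K$ and zero elsewhere, where $d(K)=\sum_{i\in K}d_i$. Put $N=\sum_Kv_Kv_K^{\mathsf T}$. Each entry of $(I-S)v_K$ has modulus at most $n^{3/2}\theta$. Thus
$$\|(I-S)N\|_F\le n^3\theta\le\delta/p<1-\lambda_* . \tag{4.3}$$
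By the min–max principle there are at most $k$ blocks.

Conversely, let $x$ be a Euclidean unit vector orthogonal to all $v_K$. A node $i$ in a block is joined by a path to a node $j$ with $f_if_j\le0$. Any other node is joined by a path to a node $j$ with $\ell_j\ge\theta$. In both cases, Cauchy–Schwarz and (4.2) give $f_i^2\le(n/\theta)\langle x,(I-S)x\rangle$. Since $\sum d_if_i^2=1$, the quadratic form is at least $\theta/n^3>\gamma$. So there are at least $k$ blocks, and $N$ has rank $k$.

*Step 3: contraction towards rank $k$.* Let $\Pi$ be the spectral projection of $S$ for its $k$ largest eigenvalues. Since $\Pi$ and $N$ are orthogonal projections of equal rank, (3.3) and (4.3) give
$$\|\Pi-N\|_F=\sqrt2\,\|(I-\Pi)N\|_F\le\frac{\sqrt2}{1-\lambda_*}\|(I-S)N\|_F\le\delta .$$
Let $E(P)^2$ be the sum of the squares of the other $n-k$ eigenvalues. Then
$$\|S^p-N\|_F\le\lambda_*^{p-1}E(P)+\sqrt n\,p\gamma+\|\Pi-N\|_F\le\lambda_*^{p-1}E(P)+\delta .$$

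The entries of $S^p$ and $N$ lie in $[0,1]$. By (4.1), the matrix $S(\Phi P)$ is therefore within Frobenius distance $rn^\varepsilon\|S^p-N\|_F$ of $(N_{ij}^r/\sqrt{c_ic_j})$. The latter matrix has rank $k$. The distance from $S(\Phi P)$ to the matrices of rank at most $k$ is $E(\Phi P)$. Hence, by (3.3),
$$E(\Phi P)\le\tfrac12E(P)+\delta .$$
Taking suprema over $\Omega=\Phi(\Omega)$ gives $E=O(\delta)$, and so $S=N+O(\delta)$. For $i,j$ in the same level this means
$$P_{ij}=\begin{cases}d_j/d(K)+O(\delta)&\text{if $i,j$ lie in the same block $K$,}\\ O(\delta)&\text{otherwise.}\end{cases} \tag{4.4}$$

*Step 4: the surviving columns.* Expansion does not increase the maximum of a column. So $m_j(P)=n\max_iP_{ij}$ satisfies $m_j(\Phi P)\le m_j(P)^r$. Either $m_j(P_t)\to0$, or $m_j(P_t)\ge1$ for all $t$. Let $V^*$ be the set of nodes of the second kind. Then a) holds.

For $P\in\Omega$ it follows that $(P^p)_{ij}\le\max_{l\in V^*}P_{lj}$. If $j\in V^*$, then $m_j(\Phi P)\ge1$, so some $l\in V^*$ has $P_{lj}\ge1/n$.

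By (4.4), every node of a block has a positive loop, and thus lies in $V^*$. Suppose that some $j\in V^*$ lies in no block, and take such a node of least height. The node $l$ just found lies in no block by c), and hence is not lower than $j$. It is not higher by Lemma 1, and it is not in the same level by (4.4). This is a contradiction. So the blocks partition $V^*$. For $j\in K$ the node $l$ must lie in $K$, and b) follows from (4.4) and c).

*Step 5: the blocks do not depend on $P$.* Let $i,j\in V^*$ and $P_{ij}\le1/(4n)$. Then $i$ and $j$ lie in different blocks of $P$, so $(\Phi P)_{ij}\le\delta<1/(4n)$. By Lemma 3, they lie in different blocks for every matrix in $\Omega$. □

**Lemma 5** *For every $P\in\Omega$, two nodes of the same block have equal rows and equal columns.*

**Proof** Fix a block $K$.

*Rows.* Consider all vectors $w=P_i-P_{i'}$ with $P\in\Omega$ and $i,i'\in K$. Let $a$ be the supremum of $\|w\|_1$, and $b$ that of $\sum_{l\notin K}|w_l|$. Then $a\le\delta$. Let $x,y$ be rows $i,i'$ of $P^p$. Since the entries of $w$ sum to zero,
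$$x-y=\sum_lw_l\big((P^{p-1})_l-(P^{p-1})_i\big).$$
For $l\in K$ the difference in parentheses has $\ell^1$ norm at most $a$. With Lemma 4c this gives
$$\|x-y\|_1\le a^2+2b,\qquad\sum_{j\notin K}|x_j-y_j|\le a^2+(1+\delta)b .$$

Inflation of probability vectors is $2rn^\varepsilon$-Lipschitz in $\ell^1$. Since $\Phi(\Omega)=\Omega$, it follows that $a\le2rn^\varepsilon(a^2+2b)$. Hence $a\le8rn^\varepsilon b$ and $a^2\le\delta b$.

Both $x$ and $y$ have mass at most $\delta$ outside $K$. Their normalizing constants are at least $n^{-\varepsilon}$ and differ by at most $r\|x-y\|_1$. So by (2.2),
$$\sum_{j\notin K}|(\Gamma x)_j-(\Gamma y)_j|\le rn^\varepsilon\delta^\varepsilon\sum_{j\notin K}|x_j-y_j|+\delta\|x-y\|_1\le(0.6+\delta)b .$$
Taking the supremum gives $b=0$, and then $a=0$.

*Columns.* Let $j,j'\in K$ and $\rho(P)=P_{jj}/P_{jj'}$. Rows $j$ and $j'$ are equal, so reversibility within the level gives $P_{lj}=\rho(P)P_{lj'}$ for all $l$ in that level. A path from $j$ to $K$ cannot leave the level. Therefore $\rho(\Phi P)=\rho(P)^r$. By Lemma 4b, $\log\rho$ is bounded on $\Omega$, so $\rho=1$.

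Let $\Delta$ be the supremum of $|P_{lj}-P_{lj'}|$ over $P\in\Omega$ and $l\in V^*$. Rows $l\in K$ contribute zero. For every node $i$ one has $|(P^p)_{ij}-(P^p)_{ij'}|\le\Delta$. If $i\in V^*\setminus K$, both entries are at most $\delta$, so after inflation they differ by at most $0.6\Delta$. Thus $\Delta=0$. Columns $j,j'$ of $P^p$ then agree in all rows, and so do those of $\Phi P$. □

### The reduced process

What remains of the process is a small perturbation of the map $z\mapsto z^r$, acting on each coordinate. Put $\eta=\min(\varepsilon,1)/100$. Since $2^{-\varepsilon}\le1-50\eta$ and $r\ge1+100\eta$,
$$2^{-\varepsilon}(1+10\eta)<1<r\exp(-20\eta)(1-\eta). \tag{4.5}$$

**Lemma 6** *Let $z$ be a continuous function near $\Omega$ with values in $[0,\infty)^m$. Suppose that on $\Omega$ one has $z(\Phi P)=x(P)^r$ coordinatewise, where $x=z+g\ge0$ and*
$$\|g(P)\|\le\eta,\qquad\|g(P)-g(P')\|\le\eta\|z(P)-z(P')\| .$$
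*Then $z$ is constant on $\Omega$. Each coordinate is either **low**, with $z_l<0.1$ and $rx_l^\varepsilon\le2^{-\varepsilon}$, or **high**, with $z_l>0.1$ and $rx_l^\varepsilon\ge r\exp(-20\eta)$. If $g=O(\delta)$, the low coordinates are $O(\delta)$ and the high coordinates are $1+O(\delta)$.*

**Proof** By (4.5), $(0.1+\eta)^r<0.1$. So Lemma 3 shows that each coordinate stays below $0.1$ on $\Omega$, or stays above it.

In the first case $x_l\le0.11$, and $r\le\exp(\varepsilon)$ gives $rx_l^\varepsilon\le2^{-\varepsilon}$. In the second case $|\log x_l-\log z_l|\le20|g_l|$. Let $u=\sup_\Omega|\log x_l|$. Then $\sup_\Omega|\log z_l|=ru$, and so $\varepsilon u\le20\sup_\Omega|g_l|$. This proves the assertions on high coordinates.

Let $\Delta$ be the diameter of $z(\Omega)$. If it is attained in a low coordinate, take preimages in $\Omega$ of the two matrices attaining it. The mean value theorem gives $\Delta\le2^{-\varepsilon}(1+\eta)\Delta$. If it is attained in a high coordinate, take images instead. This gives $\Delta\ge r\exp(-20\eta)(1-\eta)\Delta$. In both cases $\Delta=0$ by (4.5).

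Finally, a constant low coordinate satisfies $(1-2^{-\varepsilon})x_l\le x_l-x_l^r=g_l$. □

**Proof of Theorem 2** For $P\in\Omega$ and blocks $K,L$, put $X_{KL}=P(i,L)$ with $i\in K$. By Lemmas 4 and 5, $X$ is a well defined stochastic matrix, and $X^s=I+O(\delta)$ for $s\le p$. For every node $i$ and every $j\in L$,
$$(P^p)_{ij}=\frac1{|L|}\sum_KP(i,K)\,(X^{p-1})_{KL}. \tag{4.6}$$

*Rows in $V^*$.* For $K\ne L$, $i\in K$ and $j\in L$, put $y_{KL}=P_{ij}/P_{ii}$. These numbers lie in $[0,\delta/p]$. They determine the rows in $V^*$, because
$$X_{KL}=\frac{|L|\,y_{KL}}{|K|+\sum_{L'\ne K}|L'|\,y_{KL'}}.$$
One step of the process replaces $y_{KL}$ by $Y_{KL}(y)^r$, where
$$Y_{KL}(y)=\frac{|K|\,(X^p)_{KL}}{|L|\,(X^p)_{KK}} .$$

Differentiate in a direction $\dot y$ of norm 1, at any point of the box $0\le y\le\delta/p$. Then $\|\dot X\|\le4n$, and $\dot X_{KL}=(|L|/|K|)\dot y_{KL}+O(\delta)$ for $K\neq L$. The derivative of $X^p$ is
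$$\sum_{s=0}^{p-1}X^s\dot XX^{p-1-s}=p\big(\dot X+O(\delta)\big).$$
The quotient rule gives $\dot Y=p(\dot y+O(\delta))$. Also $Y(0)=0$. In the variable $z=Ty$, which is bounded by a fixed power of $\Lambda$, the step therefore reads
$$z\mapsto(z+g(z))^r,\qquad g(0)=0,\quad\|Dg\|\le\delta,\quad\|g\|\le\delta . \tag{4.7}$$
Here $g(z)=Y(z/T)/\tau-z$, and $T\tau^r=1$ was used. By Lemma 6, the rows in $V^*$ are constant on $\Omega$. In particular $X$ is constant.

*Other rows.* Fix $i\notin V^*$. By (4.6), $(P^p)_i=P_i+P_iB$ on $V^*$, where $B$ is a constant matrix with entries $O(\delta)$. If $P_{ij}\le1/(2n)$, then
$$(\Phi P)_{ij}\le n^\varepsilon\Big(\frac1{2n}+\delta\Big)^r=\frac{2^{-\varepsilon}(1+2n\delta)^r}{2n}<\frac1{2n}.$$
By Lemma 3, some $j_0$ satisfies $P_{ij_0}>1/(2n)$ throughout $\Omega$. The ratios $z_j=P_{ij}/P_{ij_0}$, for $j\in V^*$, lie in $[0,2n]$. They evolve by
$$z_j\mapsto\left(\frac{z_j+(zB)_j}{1+(zB)_{j_0}}\right)^r .$$
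This has the form required in Lemma 6, with $g$ and its Lipschitz constant $O(\delta)$. So row $i$ is constant as well. Hence $\Omega$ is a single point $P_\infty$, and the process converges.

*The matrix $M$.* Let the rows of $M$ in a block be uniform on that block. Let each other row be uniform on its high coordinates, which form a nonempty union of blocks. Then $M$ is doubly idempotent, and the blocks are its attractor systems. Lemma 6 and (4.6) show that $P_\infty$ and $P_\infty^p$ both equal $M+O(\delta)$. Uniqueness holds because the entries of doubly idempotent matrices lie in $\{0,1,\frac12,\dots,\frac1n\}$, and $2\sqrt\tau<n^{-2}$. □

## 5. Stability of the limits

Theorem 2 leaves room for overlap, for attractor systems with several nodes, and for a small residual flow between systems. All three are exceptional.

**Theorem 3** *Assume (H). For Lebesgue almost every symmetric matrix $A$ with positive entries, $P_\infty$ is an idempotent 0–1 matrix.*

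The proof follows the usual scheme for showing that an iteration avoids its unstable fixed points, as in [9]. The point to check is that the instability can be excited by a *symmetric* change of the weights.

The map $\Phi$ is continuously differentiable on the stochastic matrices, including the boundary, since $r>1$. Given a symmetric matrix $\Xi$, let $P[s]$ result from $P$ by multiplying each $P_{ij}$ with $\exp(s\Xi_{ij})$ and normalizing the rows.

**Lemma 7** *Let $P_\infty$ be a limit in Theorem 2 which is not a 0–1 matrix, and let $J=D\Phi(P_\infty)$. There is a symmetric $\Xi$ such that $\|J^tv\|$ grows exponentially, where $v=\frac d{ds}P_\infty[s]\big|_{s=0}$.*

**Proof** Suppose first that a block contains two nodes $j,j'$. Take $\Xi_{il}=\mathbf 1_{i=j}+\mathbf 1_{l=j}$. Column $j$ of $P_\infty[s]$ is $\exp(s)$ times column $j'$. After $t$ steps the factor is $\exp(r^ts)$. Differentiating the ratio of entries $jj$ and $jj'$ at $s=0$ gives the claim.

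Suppose next that all blocks are singletons and that some coordinate in (4.7) is high. Let $\Xi$ be 1 off the diagonal and 0 on it. The induced tangent vector is $\dot z=z$, whose norm is attained in a high coordinate. The linearized step is $\dot z_l\mapsto rx_l^\varepsilon(\dot z+Dg\,\dot z)_l$. By Lemma 6 and (4.5), it enlarges that coordinate by at least a fixed factor greater than 1. It leaves all low coordinates smaller in modulus than the old norm. The new norm is thus again attained in a high coordinate, and the argument repeats.

In the remaining case all blocks are singletons and all coordinates in (4.7) are low. Then $\|z\|\le2^{-\varepsilon}(1+\eta)\|z\|$, so $z=0$ and $P_\infty$ is the identity on $V^*$. Some row $i\notin V^*$ must have two positive entries, in columns $j,j'$. Take $\Xi_{ij}=\Xi_{ji}=1$ and all other entries zero. Expansion fixes $P_\infty[s]$ and its iterates. So the ratio of these two entries after $t$ steps is $\exp(r^ts)$. □

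**Proof of Theorem 3** Fix $P_\infty$, $\Xi$ and $v$ as in Lemma 7. Split tangent vectors as $x=x_++x_-$, according to the eigenvalues of $J$ of modulus greater than 1 and at most 1. Choose norms with $|Jx_+|\ge a|x_+|$ and $|Jx_-|\le b|x_-|$, where $a>b>1$. Since $v_+\ne0$, the vector $v$ lies in an open cone $|x_+|>\kappa|x_-|$ with $\kappa>0$.

Let $U$ be a small convex neighbourhood of $P_\infty$. For $P,P'\in U$, the difference $\Phi P-\Phi P'$ equals $J(P-P')$ up to an arbitrarily small multiple of $|P-P'|$. A difference in the cone therefore stays in the cone, and its $+$ part grows by a fixed factor. So two orbits whose initial difference lies in the cone cannot both stay in $U$. Shrink $U$ so that $\frac d{ds}P[s]\big|_{s=0}$ lies in the cone for all $P\in U$.

Let $Z_U$ be the Borel set of positive symmetric matrices whose entire process stays in $U$. If $A\in Z_U$, then $(A_{ij}\exp(s\Xi_{ij}))\notin Z_U$ for small $s\ne0$. In logarithmic coordinates, $Z_U$ thus meets every line parallel to $\Xi$ in a countable set. By Fubini's theorem it is a null set.

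On weight matrices the process is the map $F$ which takes the entrywise $r$-th power of $A(D^{-1}A)^{p-1}$, where $D=\operatorname{diag}(d_i)$. It is real analytic on the positive symmetric matrices. At $A=I$, the derivative of $A\mapsto A(D^{-1}A)^{p-1}$ preserves row sums and multiplies off-diagonal entries by $p$, so it is invertible. Hence the Jacobian of $F$ does not vanish identically. Off a null set $F$ is a local diffeomorphism, so preimages of null sets are null.

Countably many neighbourhoods $U$ cover all possible limits that are not 0–1 matrices. Every input with such a limit lies in one of the null sets $F^{-t}(Z_U)$. Finally, a 0–1 limit equals $M$ and is therefore idempotent. □

## 6. Cluster properties of the output

### The effect of the parameters on granularity

**Theorem 4** *Assume (H). Let $P_0$ be reversible, and let $\mu_j$ be the eigenvalues of $I-P_0^p$. The number $k$ of output clusters satisfies*
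$$\#\{j:\mu_j<\tau/n^4\}\le k\le\#\{j:\mu_j<4n^2\tau\}.$$
*If the two bounds agree, then $P_\infty$ is itself doubly idempotent.*

**Proof** The upper bound follows from the definition of a slow index. By (3.2),
$$n^4\mu_j(t+1)/\tau\le\big(n^4\mu_j(t)/\tau\big)^r .$$
So $\mu_j<\tau/n^4$ implies that $j$ is slow and that $\mu_j(t)\to0$. This gives the lower bound.

If the bounds agree, $P_\infty$ has eigenvalue 1 with multiplicity $k$. Its rank is at most $k$ by Lemmas 4 and 5. Therefore $\operatorname{tr}X=\operatorname{tr}P_\infty=k$, and $X=I$. Thus $P_\infty$ is idempotent, and being fixed by $\Phi$, it is fixed by $\Gamma$. □

For an eigenvalue $\lambda$ of $P_0$, the number $1-\lambda^p$ is comparable to $p(1-|\lambda|)$ as long as either is small. Theorem 4 therefore counts the relaxation times $1/(1-|\lambda|)$ that exceed $T$, up to polynomial factors in the threshold.

The theorem also gives a quantitative form of the observation in [5] that more inflation yields more clusters. Let $r<r'$ both satisfy (H) with the same $p$, and let $\tau'\ge4n^6\tau$. Then $k'\ge k$ for every undirected weighted graph.

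### Where flow can go

For a stochastic matrix $P$ and $\sigma>0$, put
$$G_\sigma(P)=\sigma\big((1+\sigma)I-P\big)^{-1}.$$
This is the transition matrix of the random walk stopped after a geometric number of steps with mean $1/\sigma$.

Give each rooted spanning forest on $V$ the weight $\sigma^{\#\text{roots}}\prod P_{a,\text{parent}(a)}$, where the product runs over the non-roots. Draw a forest with probability proportional to its weight. I use two known facts [2, 3].

- The entry $G_\sigma(P)_{ij}$ is the probability that $j$ is the root of the tree containing $i$.
- The total weight is $\det((1+\sigma)I-P)$. Consequently, if $I-P$ has real eigenvalues $\nu_j$, the number of roots is distributed as a sum of independent Bernoulli variables with means $\sigma/(\sigma+\nu_j)$.

From now on, $\sigma$ is the unique positive solution of $\hat\sigma^{\,r}=\sigma$, where $\hat\sigma=(1+\sigma)^p-1$. From $\hat\sigma\ge p\sigma$ it follows that $\sigma\le1/T$. Then $\hat\sigma\le p\sigma\exp(\tau)$, which gives $\sigma\ge\exp(-r\tau/\varepsilon)/T$. Under (H), therefore, $\sigma\ge1/(2T)$.

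The next lemma needs neither (H) nor reversibility.

**Lemma 8** *Let $P_0$ be stochastic, let $\psi$ be a nonnegative vector, and put $u=G_\sigma(P_0)\psi$. If $u_j>0$, then*
$$(P_t)_{ij}\le\big(n^{4n}u_i/u_j\big)^{r^t}\qquad\text{for all } i,t .$$

**Proof** Factorizing $(1+\sigma)^pI-P_t^p$ gives
$$G_\sigma(P_t)=G_{\hat\sigma}(P_t^p)B_t,\qquad B_t=\frac\sigma{\hat\sigma}\sum_{s=0}^{p-1}(1+\sigma)^{p-1-s}P_t^s\ge0 .$$
Put $\psi_0=\psi$ and $\psi_{t+1}=(B_t\psi_t)^r$ coordinatewise, and let $u^{(t)}=G_\sigma(P_t)\psi_t$.

A forest of weight $w$ for the pair $(P_t^p,\hat\sigma)$ has weight between $w^r$ and $n^{n\varepsilon}w^r$ for the pair $(P_{t+1},\sigma)$. There are at most $n^n$ forests. Apply (2.1) to the numerator and the denominator in the forest formula. It follows that $u^{(t+1)}_i$ lies within a factor $n^{2n\varepsilon}$ of $(u^{(t)}_i)^r$. By induction,
$$n^{2n}u^{(t)}_i\le(n^{2n}u_i)^{r^t},\qquad n^{-2n}u^{(t)}_j\ge(n^{-2n}u_j)^{r^t}.$$
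Finally $(1+\sigma)u^{(t)}\ge P_tu^{(t)}$, so $(P_t)_{ij}\le2u^{(t)}_i/u^{(t)}_j$. □

### An objective function

For $S\subseteq V$, let $\operatorname{vol}(S)=\sum_{i\in S}d_i$. Let $\operatorname{tree}(S)$ be the sum, over the spanning trees of the subgraph induced on $S$, of the product of their edge weights. For a singleton this is 1. For a partition $\mathcal C$ of $V$ define
$$W(\mathcal C)=\prod_{S\in\mathcal C}\frac{\operatorname{vol}(S)\operatorname{tree}(S)}{T}.$$
This rewards internal connectivity and charges a factor $T$ for each cluster. Weights of this kind occur in [2], and spanning forest models are used for Bayesian clustering in [8].

**Theorem 5** *Assume (H), and let $A$ be an undirected weighted graph with $A_{ii}\ge d_i/n$ for all $i$. Suppose that $W(\mathcal C)\ge n^{10n}W(\mathcal C')$ for all partitions $\mathcal C'\ne\mathcal C$. Then $P_\infty$ is doubly idempotent and its clustering is $\mathcal C$. Every cluster induces a connected subgraph.*

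The condition on the loops holds if each loop is at least as heavy as every edge at its node.

**Proof** The probability that the trees of the random forest for $P_0$ form a given partition is proportional to $W$, with $1/T$ replaced by $\sigma$. This replacement changes ratios by at most $2^n$, and there are at most $n^n$ partitions. So the trees form $\mathcal C$ with probability at least $1-\zeta$, where $\zeta=n^{-8n}$.

For $S\in\mathcal C$, apply Lemma 8 with $\psi=\mathbf 1_S$. One has $u_j\ge1/2$ on $S$ and $u_i\le\zeta$ off $S$. Hence $P_\infty$ has no flow between different classes of $\mathcal C$. By Lemma 4, each class contains at least one block.

Let $m=|\mathcal C|$. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $I-P_0$, and put $\pi_j=\sigma/(\sigma+\nu_j)$. The sum of the Bernoulli variables equals $m$ with probability at least $1-\zeta$. Conditioning on all variables but one shows that $\max(\pi_j,1-\pi_j)\ge1-\zeta$ for every $j$. If more than $m$ of the $\pi_j$ were at least $1-\zeta$, the sum would exceed $m$ with probability at least $1-n\zeta>\zeta$. So for $j>m$ one has $\pi_j\le\zeta$, and
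$$\nu_j\ge\sigma/(2\zeta)\ge8n^2/T=\gamma .$$

The condition on the loops makes all eigenvalues of $P_0$ at least $-1+2/n$. Thus at least $n-m$ eigenvalues satisfy $|\lambda|\le1-\gamma$. For these, $1-\lambda^p\ge p\gamma/(1+p\gamma)\ge4n^2\tau$. Theorem 4 gives $k\le m$.

Each class therefore contains exactly one block, and by Lemmas 4 and 5 all its rows are uniform on that block. Connectedness follows from $W(\mathcal C)>0$. □

**Remark** Single link clustering, from which [5] starts, is recovered as a limiting case. Let $w_{ij}\in[0,1]$ be symmetric with $w_{ii}=1$, and let $\theta\in(0,1)$ differ from all $w_{ij}$. Take $A_{ij}=w_{ij}^s$ and $p=2$, and choose $r$ such that $T=\theta^{-s}$. Up to factors bounded in terms of $n$, the number $T^nW(\mathcal C)$ is the largest product $\prod(w_{ij}/\theta)^s$ over the edges of a forest with components $\mathcal C$. So for large $s$ Theorem 5 applies, and the output is the single link partition at threshold $\theta$.

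### The range of the parameters

Let $p=2$, and let $U$ be the matrix with all entries $1/n$. Consider $P=\alpha I+(1-\alpha)U$ with $\alpha=1/\sqrt2$. This belongs to the family in which Van Dongen found his states $R_{2a},\dots,R_{5a}$.

The ratio of a diagonal to an off-diagonal entry is $1+(1+\sqrt2)n$ in $P$, and $1+n$ in $P^2=\frac12(I+U)$. So $P$ is a fixed point of $\Phi$ for
$$r=\frac{\log(1+(1+\sqrt2)n)}{\log(1+n)}<1+\frac1{\log n}.$$
For every idempotent stochastic matrix $M$ one has $3\|P^2-M\|\ge\|P^4-P^2\|\ge1/4$. Hence the expanded iterands stay at distance at least $1/12$ from all such matrices.

For ordinary squaring, then, the largest interval $1<r<r_0(n)$ on which every undirected input converges, with expanded limit at distance less than $1/12$ from a doubly idempotent matrix, has length $\Theta(1/\log n)$.

## 7. Conclusions and further research

Under condition (H), the *MCL* process on an undirected graph has no periodic or chaotic behaviour. It converges, its limit determines a clustering, and the granularity is governed by the time scale $T=p^{r/(r-1)}$. Theorem 1 and Lemmas 1 and 8 do not use (H), and may be of use for other parameters.

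**Questions**

- What is the best constant in (H)? For $p=2$, does every undirected input lead to a nearly idempotent limit when $n$ is large and $n^{r-1}$ stays below a constant smaller than 2?
- Does Theorem 3 hold for almost all weights on each fixed sparse graph?
- Can the margin $n^{10n}$ in Theorem 5 be replaced by a polynomial in $n$?
- For $p=2$ and $r$ close enough to 1 in terms of $n$, does every directed input approach a periodic orbit?
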